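# Inferring the Causal Decomposition under Invertible Deterministic Relations: Complexities Cancel Completely Only on Locally Compact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one variable is an invertible function of another, conditional independencies cannot tell which of the two directly causes a third. It has been proposed to prefer the simpler relation. We determine what this criterion achieves, given the exact distribution and ideal complexity, when the mechanisms are drawn independently from arbitrary priors. The composition of two invertible mechanisms exceeds neither of them in complexity, up to a bounded term, exactly where they have densities on matching cosets of a locally compact group. On the real line this means atoms, or maps that are fractional linear on intervals after changes of coordinates. For priors without such a part, the criterion almost surely recovers a complete hierarchy of causal modules in every tree of invertible relations. For continuous surjections of the line with a common prior of this kind, it chooses between two equally likely direct causes with accuracy at least 3/4. No method can improve on either guarantee.

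## 1 Introduction

This work asks how much of a causal structure follows from the independence of its mechanisms when some relations are deterministic. Let $Y=f(X)$ with $f$ invertible, and let $Z$ depend on one of the two variables. The dependence can be written as $g(Y)$ or as $h(X)$, where $h=g\circ f$. Each of $X$ and $Y$ screens off the other from $Z$, so independence-based algorithms [2] cannot choose between $X\to Z$ and $Y\to Z$.

Lemeire, Meganck, Cartella, Liu and Statnikov [1] call such edges equivalent and select the one of lower descriptive complexity. They assume that complexity does not decrease along a causal path. They point to two sources of failure, linear relations and accidental matches of complexities, and their simulations suggest that for nonlinear functions the choice beats a coin flip. Are there other failures, and what is identified in spite of them?

Later algorithms enumerate the equivalent parent sets [3] or narrow them down by sparsity [4]. The algorithmic independence of mechanisms [5, 6] implies that a bijective mechanism does not decrease complexity [7], but identification needs a strict increase. A deterministic pair can be oriented under a covariance postulate [8]. Closest to our setting, Dhir, Power and van der Wilk [9] give a necessary condition for two causal models with independent priors to induce exactly the same law, and relate the error of model selection to the overlap of the two laws.

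We study when there is any overlap at all. The priors are arbitrary Borel probability measures, with no parametrization, smoothness or finite dimension assumed. There are three main results.

- **Cancellation.** For independent elements $f,g$ of any Polish group, we describe exactly the event on which $g\circ f$ exceeds neither factor in complexity (Theorem 5). It is null unless both priors have a *Haar part*, a component with a density on a coset of a locally compact group. On the line, Haar parts are atoms or disguised fractional linear maps (Property 6).
- **Decomposition.** In a tree of invertible relations with independent priors and no Haar parts, the criterion almost surely finds a complete hierarchy of modules, each connected in the true graph (Theorem 7). What can remain open is the variable within a module to which an edge attaches.
- **Accuracy.** For continuous surjections of the line with a common prior and no Haar part, the criterion decides between $X\to Z$ and $Y\to Z$, taken equally likely, with accuracy at least $3/4$ (Theorem 8). The constant is optimal over all methods.

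The obstacle to full identification is a third kind of failure: a rich mechanism can hide a much poorer neighbour. All results concern the exact distribution and ideal complexity.

Theorem 5 is a local form of the Mackey–Weil theorem [10], which requires a measure that is quasi-invariant under a whole group. We start only from a set of pairs of positive probability. The proof borrows from the theory of approximate groups [11, 12, 13], in particular Ruzsa's covering argument.

We first describe the equivalent edges that survive the independence of mechanisms. Then we show that complexity detects them and determine when complexities cancel. Finally we bound the accuracy.

## 2 The problem

### 2.1 Information equivalences

The variables take values in $\mathbb R^d$, and $G$ is a Polish group of homeomorphisms acting continuously on $\mathbb R^d$. The main case is $\mathrm{Homeo}(\mathbb R)$ with locally uniform convergence. We write $gf$ for $g\circ f$.

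Each variable of the causal DAG $D$ is of one of two kinds. A *deterministic* variable has one parent, and its mechanism is an element of $G$. A *stochastic* variable has a conditional distribution $\kappa$ given its parents, which is weakly continuous in the parents and has full support.

The deterministic edges form trees, called *clusters*, each rooted at a stochastic variable. Any two variables of a cluster are information equivalent:
$$X_v=r_{vu}(X_u),\qquad r_{vu}\in G,\qquad r_{wv}r_{vu}=r_{wu}.$$
For a pair $e=\{u,v\}$ we write $r_e$; the direction will not matter. A stochastic variable has at most one parent in each cluster. We take the clusters and the graph between them as given.

A *candidate* consists of a spanning tree in each cluster and, for each $\kappa$, an output variable in its own cluster and an input variable in each parent cluster. Each tree is oriented away from its output variable. The mechanisms of the candidate are the $r_e$ of its trees and the $\kappa$'s rewritten in the chosen variables. All candidates represent the same distribution, and that distribution determines their mechanisms.

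**Assumption 1** *The mechanisms of $D$ are independent random elements. Their laws, the priors, are arbitrary.*

### 2.2 Equivalent edges

Relations between events are understood up to null sets.

**Definition 1** *Random elements $A_1,\dots,A_k$ of standard Borel spaces are weakly independent on an event $F$ if their joint law under $P|_F$ is absolutely continuous with respect to a product of σ-finite measures. The largest such event is written $[A_1,\dots,A_k]$.*

The dominating measure can always be taken to be the product of the marginals, under $P|_F$ or under $P$. The largest event therefore exists: it is the event that $(A_1,\dots,A_k)$ avoids a product-null set carrying the singular part of its law.

**Property 1** *(a) Weak independence on $F$ is preserved when variables are dropped, grouped into tuples, or replaced by Borel functions of themselves. A tuple can be ungrouped if its components are weakly independent on $F$.*

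*(b) If $c$ is a function of $W$ and $y=\varphi(x,c)$, then $[x,W]\cap[y,c]\subseteq[y,W]$.*

**Proof** Part (a) follows by taking the product of the marginals under $P|_F$.

For (b), let $\mu,\rho,\rho_c,\lambda$ be the laws of $x,W,c,y$. Under $\mu\otimes\rho$, the pair $(c,\varphi(x,c))$ has a density $q$ with respect to $\rho_c\otimes\lambda$ outside some $\rho_c\otimes\lambda$-null set $N$. Under the same measure, the conditional law of $\varphi(x,c)$ given $W$ depends only on $c$. So on $\{(c,y)\notin N\}$ the pair $(W,y)$ has density $q(c(W),y)$ with respect to $\rho\otimes\lambda$. On $[x,W]\cap[y,c]$, the law of $(x,W)$ is dominated by $\mu\otimes\rho$ and $(c,y)\notin N$. ∎

**Definition 2** *A candidate, or a spanning tree of a cluster, is admissible on the largest event on which its mechanisms are weakly independent.*

The true graph is almost surely admissible. The next property restates the definition and shows that admissibility is the limit of what can be inferred.

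**Property 2** *On the event that a candidate $D'$ is admissible, the law of its mechanisms is dominated by their law in some model with true graph $D'$ and independent priors. On the complement, it is singular to their law in every such model.*

So a rule that almost surely keeps the true graph in that model must also keep $D'$ wherever $D'$ is admissible.

Let a mechanism $\theta$ of $D$ be attached to an endpoint of another, deterministic, edge $k$. Let $\theta^k$ be the mechanism obtained by moving this attachment to the other endpoint. We call the event $[\theta^k,r_k]$ a *match*. In the example $X\to Y\to Z$, it is $[h,f]$.

**Theorem 3** *Under Assumption 1, the following hold almost surely.*

1. *A candidate is admissible if and only if its trees are admissible and each of its stochastic mechanisms is weakly independent of the tuple $W$ of all true deterministic mechanisms.*
2. *The admissible trees of a cluster are the bases of a matroid.*
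3. *$D$ is the only admissible candidate if and only if no match occurs.*

**Proof** (1) The tuple $W$ and the deterministic mechanisms of the candidate determine each other, cluster by cluster. This gives necessity. For sufficiency, replace the true stochastic mechanisms one at a time using Property 1(b) with $c=W$. Then replace and ungroup each cluster using Property 1(a).

(2) Let $T_1,T_2$ be admissible and $e=\{u,v\}\in T_1\setminus T_2$. Let $S$ be the component of $u$ in $T_1-e$. The path from $u$ to $v$ in $T_2$ has an edge $e'$ leading from some $u'\in S$ to some $v'\notin S$. Then $e'\notin T_1$, and
$$r_{v'u'}=r_{v'v}\,r_{vu}\,r_{uu'} .$$
The pair $c=(r_{v'v},r_{uu'})$ is a function of the mechanisms of $T_1-e$. It is also a function of those of $T_2-e'$, so it is weakly independent of $r_{e'}$. By Property 1(b), $T_1-e+e'$ is admissible. This is the basis exchange axiom.

(3) On a match, Property 1(b) with $c=r_k$ shows that $\theta$ can be replaced by $\theta^k$.

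Conversely, let some other candidate be admissible. By (2) if one of its trees differs from the true one, and by (1) otherwise, a single true mechanism $\theta$ can be replaced by some $\theta'$. This $\theta'$ arises by moving the attachments of $\theta$ along disjoint paths of true deterministic edges, and it is weakly independent of the tuple of mechanisms on these paths. Let $k$ be the first edge of a nonempty path. Then $\theta^k$ is a function of $\theta'$ and of the path mechanisms other than $r_k$. Hence it is weakly independent of $r_k$. ∎

## 3 The complexity criterion

Encode each mechanism by a Borel injection into the infinite binary sequences, and let $\theta^n$ denote the first $n$ bits. Tuples are encoded by interleaving. Let $K=-\log M$ be the a priori complexity, where $M$ is the universal continuous semimeasure [14]. We take $M$ relative to an oracle that computes the finitely many laws involved; for computable laws no oracle is needed. Put
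$$I_n(\theta_1,\dots,\theta_k)=\sum_i K(\theta_i^n)-K(\theta_1^n,\dots,\theta_k^n).\tag{1}$$
This is the cost of describing the mechanisms separately, in excess of describing the system as a whole.

For finitely described mechanisms with computable composition, the last term is the same for all candidates, up to a constant. In that case
$$I(f,h)-I(f,g)=K(h)-K(g)+O(1),$$
which is the comparison proposed in [1]. For infinite descriptions, we say that $h$ *exceeds $g$ in complexity* if $I_n(f,h)-I_n(f,g)\to\infty$.

### 3.1 Complexity increase

**Property 4** *Almost surely, $I_n(\theta_1,\dots,\theta_k)$ is bounded on $[\theta_1,\dots,\theta_k]$ and tends to infinity elsewhere.*

**Proof** This is the usual argument of Levin and Schnorr. If the oracle computes a law $Q$, then $M$ dominates a multiple of $Q$. Also, $M(x^n)/Q(x^n)$ is a nonnegative supermartingale under $Q$, so it is almost surely bounded. Thus $K(x^n)=-\log Q(x^n)+O(1)$, with a random constant.

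It follows that $I_n=-\log L_n+O(1)$, where $L_n=\prod_iP_i(\theta_i^n)/P(\theta_1^n,\dots,\theta_k^n)$. Almost surely, $L_n$ converges to the density with respect to $P$ of the absolutely continuous part of $\bigotimes_iP_i$. This limit is finite, and it is positive exactly on $[\theta_1,\dots,\theta_k]$. ∎

The candidates with bounded $I_n$ are therefore exactly the admissible ones, whatever the encoding. By Property 2, no sound rule discards more.

For independent $f$ and $g$, the composition $h=gf$ exceeds $g$ in complexity exactly off $[f,h]$, and exceeds $f$ exactly off $[g,h]$. We say that the complexities *cancel completely* on $[f,h]\cap[g,h]$.

**Definition 3** *A locally compact subgroup of $G$ is a subgroup $H$ with a second countable, locally compact group topology for which the inclusion in $G$ is continuous. A prior has a Haar part if it is not singular to some translate $m_Ha$ of the Haar measure $m_H$ of such a subgroup.*

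Atoms are Haar parts, with $H$ trivial. Having a Haar part is unaffected by inversion and by translation on either side.

**Theorem 5** *Let $f$ and $g$ be independent random elements of a Polish group $G$, and let $h=gf$. Call an event a Haar event if, for some locally compact subgroup $H$ and some $a,b\in G$, the pair $(fa^{-1},b^{-1}g)$ lies in $H\times H$ on this event and has a density there with respect to $m_H\otimes m_H$.*

*Then $[f,h]\cap[g,h]$ is a countable union of Haar events, and it contains every Haar event. In particular, it is null if one of the two priors has no Haar part.*

We use Mackey's theorem [10, Theorem 7.1]: a standard Borel group with a nonzero σ-finite quasi-invariant measure has a second countable, locally compact group topology with the same Borel sets, and the measure is equivalent to Haar measure.

**Proof** The maps $(x,z)\mapsto(x,zx)$ and $(x,z)\mapsto(z,zx)$ preserve the null sets of $m_H\otimes m_H$. So every Haar event lies in $[f,h]\cap[g,h]$.

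For the converse, let $E\subseteq G\times G$ be Borel, and let $F=\{(g,f)\in E\}$ be a subevent of $[f,h]\cap[g,h]$ of positive probability. By exhaustion, it suffices to find a Haar event of positive probability inside $F$.

Let $\mu,\nu,\lambda$ be the laws of $f,g,h$. We write $\nu s$ for the law of $gs$, and $\|\cdot\|$ for the total variation norm, so that singular laws are at distance 2. Put $\varepsilon=1/15$.

*Step 1: an almost invariant measure.* Approximating $E$ by finite unions of rectangles gives a rectangle $A\times B$ in which $E$ has relative measure above $1-\varepsilon$. Replace $\nu$ by $\nu(\cdot\mid A)$, leaving $\lambda$ unchanged. The sections $E_f=\{g:(g,f)\in E\}$ then satisfy $\nu(E_f)>1-\varepsilon$ for a set of $f\in B$ of positive measure.

Since $F\subseteq[f,h]$, the measure $(\nu|_{E_f})f$ has a density with respect to $\lambda$ for almost every $f$, and this density can be chosen jointly measurable. The space $L^1(\lambda)$ is separable. So there is a Borel set $B_0\subseteq B$ of positive measure on which $\nu(E_f)>1-\varepsilon$ and these densities are pairwise within $\varepsilon$. Replace $\mu$ by $\mu(\cdot\mid B_0)$ and fix $a\in B_0$. Define
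$$|s|=\|\nu s-\nu\|,\qquad U_r=\{s\in G:|s|\le r\}.$$
Then $|s^{-1}|=|s|$ and $|st|\le|s|+|t|$. For $f\in B_0$ we have $|fa^{-1}|=\|\nu f-\nu a\|\le3\varepsilon$, so
$$\mu a^{-1}\text{ is carried by }U_{3\varepsilon}.\tag{2}$$

The sets $U_r$ with $r\le1$ are compact. They are closed because $|s|$ is a supremum of continuous functions of $s$. Moreover, take a compact $Q$ with $\nu(Q)>3/4$. If $|s|\le1$, then $\nu(Qs^{-1})>1/4$, so $Qs^{-1}$ meets $Q$ and $s\in Q^{-1}Q$.

*Step 2: one measure dominates all translates.* Let $m$ be the law of $g_1^{-1}g_2$ for independent $g_1,g_2$ with law $\nu$. We claim that
$$(\mu t)|_{U_1}\ll m\qquad\text{for every }t\in G.\tag{3}$$
Choose a $\nu$-null Borel set $N$ outside of which $\lambda t\ll\nu$. Restrict $\nu\otimes\mu$ to
$$E'=\{(g,f)\in E:gft\notin N\}.$$
Since $F\subseteq[g,h]$, the law of $(g,gft)$ under this restriction is dominated by $\nu\otimes\nu$. Hence the law of $ft=g^{-1}(gft)$ is dominated by $m$.

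On the other hand, if $f\in B_0$ and $ft\in U_1$, then $\nu\{g:gft\in N\}\le1/2$. The section of $E'$ at $f$ then has measure at least $1/2-\varepsilon$. So the law of $ft$ under the restriction is at least $(1/2-\varepsilon)(\mu t)|_{U_1}$. This proves (3).

*Step 3: the group.* Choose a maximal $C\subseteq U_{12\varepsilon}$ such that the sets $U_{3\varepsilon}c$, for $c\in C$, are disjoint. Each of them lies in $U_1$ and, by (2), carries $\mu a^{-1}c$. By (3) each has positive $m$-measure, so $C$ is countable.

Put $\Sigma=U_{6\varepsilon}$. Maximality gives $\Sigma^2\subseteq U_{12\varepsilon}\subseteq\Sigma C$, and by induction $\Sigma^{n+1}\subseteq\Sigma C^n$. Thus $H=\bigcup_n\Sigma^n$ is a σ-compact subgroup of $G$, covered by countably many translates $\Sigma c$.

*Step 4: its topology.* By (3), $(\mu t)|_{\Sigma c}\ll mc$ for all $t$ and $c$. So one finite measure dominates the whole family $\{(\mu t)|_H:t\in G\}$. A dominated family has a countable subfamily with the same null sets [15]. Hence there is a finite measure $\omega$ on $H$ such that
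$$\omega(N)=0\iff(\mu t)(N)=0\text{ for all }t\in G.$$
The right side is unchanged when $N$ is replaced by $Ns$ with $s\in H$, so $\omega$ is quasi-invariant. It is nonzero by (2).

Mackey's theorem makes $H$ locally compact, with $\omega$ equivalent to $m_H$. The inclusion in $G$ is a Borel homomorphism of Polish groups, hence continuous. In particular $\mu a^{-1}\ll m_H$.

*Step 5: the second factor.* The event $F_1=F\cap\{g\in A,\ f\in B_0\}$ has positive probability, and on it $h\in gHa$. By Fubini's theorem, the set
$$\{(g,h):h\in gHa,\ \lambda(gHa)=0\}$$
is $\nu\otimes\lambda$-null. Since $F_1\subseteq[g,h]$, we have $\lambda(gHa)>0$ almost surely on $F_1$. Only countably many cosets $gH$ have this property. So $F_2=F_1\cap\{g\in bH\}$ has positive probability for some $b$.

On $F_2$, the law of $x=fa^{-1}$ is dominated by $m_H$. So is the law of $y=b^{-1}ha^{-1}=(b^{-1}g)x$, because $f$ and $g$ are independent. Since $F_2\subseteq[f,h]$, the law of $(x,y)$ on $F_2$ is dominated by $m_H\otimes m_H$. The same then holds for $(x,yx^{-1})=(fa^{-1},b^{-1}g)$. Thus $F_2$ is a Haar event. ∎

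### 3.2 Linearity

We now identify the Haar parts on the line. Let $\mathcal M$ be the set of continuous surjections $\mathbb R\to\mathbb R$. Definition 3 extends to priors on $\mathcal M$, with $H\subseteq\mathrm{Homeo}(\mathbb R)$ and $a\in\mathcal M$.

**Property 6** *A locally compact subgroup $H$ of $\mathrm{Homeo}(\mathbb R)$ is a Lie group. Each orbit of its identity component $H^\circ$ is a point or an open interval. On each such interval, in a suitable continuous coordinate, $H^\circ$ acts by translations, by affine maps, or by lifts of Möbius maps to the universal cover of the projective line.*

*Consequently, a prior on $\mathcal M$ has no Haar part if $(f(x_1),\dots,f(x_4))$ has a Lebesgue density for all distinct rationals $x_1,\dots,x_4$.*

**Proof** A compact group of increasing homeomorphisms fixes the maximum of each orbit, so it is trivial. By the Gleason–Yamabe theorem [16], every locally compact group has an open subgroup that is a Lie group modulo a compact normal subgroup. Apply this to the open subgroup of increasing elements of $H$; it follows that $H$ is a Lie group.

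The orbits of $H^\circ$ are connected and homogeneous, so they are points or open intervals. The three actions are Lie's list of the transitive actions of connected Lie groups on the line [17, Section 4.1].

Since $H^\circ$ has countable index, a prior with a Haar part gives positive mass to some $H^\circ a$. Take a rational $x_1$. If $H^\circ$ fixes $a(x_1)$, then $f(x_1)$ has an atom. Otherwise take rationals $x_2,x_3,x_4$ so close to $x_1$ that all $a(x_i)$ lie in one orbit and, in the Möbius case, in one sheet of the cover. For $f\in H^\circ a$, either two fixed coordinates of $(f(x_1),\dots,f(x_4))$ agree, or the first three determine the fourth. In both cases the vector lies in a σ-compact set of Lebesgue measure zero. ∎

So the complexities cancel completely only through the two kinds of failure named in [1], atoms and linearity, provided that linearity is read projectively and up to coordinates. Pure powers are an example, since they are translations in the coordinate $\log(-\log x)$ on $(0,1)$.

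The four-point condition holds for cubic polynomials whose coefficients have a density. It holds for $x+\xi(x)$, with $\xi$ a continuous stationary Gaussian process with nonsingular covariances. It also holds for every mixture of priors that satisfy it.

### 3.3 Causal modules

Split a cluster into two nonempty parts, and keep splitting until only single variables remain. The sets obtained form a *hierarchy* of *modules*. A spanning tree *respects* the hierarchy if every module is connected in it.

**Theorem 7** *Under Assumption 1, let $T$ be the true tree of a cluster whose deterministic mechanisms have priors without Haar parts. Almost surely:*

1. *There are disjoint classes $C(e)\ni e$ of equivalent edges, one for each $e\in T$. The admissible trees are exactly those obtained by choosing one edge from each class.*
2. *Some hierarchy is respected by all admissible trees. In particular, if $T$ has an edge, then some true edge belongs to all admissible trees.*

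**Proof** (1) Let $C(e)$ consist of the $e'$ for which $T-e+e'$ is an admissible tree. Suppose that $e'\in C(e_1)\cap C(e_2)$ with $e_1\ne e_2$, on an event of positive probability. Both $e_1$ and $e_2$ lie on the path in $T$ between the ends of $e'$. So, for a suitable numbering and choice of directions,
$$r_{e'}=a\,r_{e_1}\,b\,r_{e_2}\,c,$$
where $a,b,c$ are functions of the tuple $W$ of the other mechanisms of $T$. On this event, $(r_{e'},r_{e_1},W)$ is weakly independent, and so is $(r_{e'},r_{e_2},W)$.

Disintegrate over $W$. For some value of $W$, the factors $g=a\,r_{e_1}b$ and $f=r_{e_2}c$ are independent and have no Haar part, while $[f,gf]\cap[g,gf]$ has positive probability. This contradicts Theorem 5.

In the matroid of Theorem 3, every element outside the basis $T$ is therefore a loop or is parallel to exactly one element of $T$. The $C(e)$ are the parallel classes, and the bases are their transversals.

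(2) This is a property of partition matroids whose bases are all trees; compare [18]. For distinct $e,k\in T$, draw an arrow $e\to k$ if $k$ lies on the path in $T$ between the ends of some $e'\in C(e)$.

Suppose there is a directed cycle. Take a shortest one, $e_1\to\dots\to e_l\to e_1$, with witnesses $e_i'\in C(e_i)$. The path of $e_i'$ contains $e_i$ and $e_{i+1}$ and, by minimality, no other $e_j$. Add modulo 2 the $l$ cycles that the $e_i'$ close in $T$. The sum has even degrees, contains every $e_i'$, and contains no $e_i$. So replacing each $e_i$ by $e_i'$ gives a graph with a cycle, contrary to (1).

We can thus order $T$ so that all arrows point to earlier edges. Insert the edges in this order. The components formed along the way are the modules of a hierarchy. The path of any $e'\in C(e)$ consists of $e$ and earlier edges, so $e'$ joins the same two modules as $e$. By induction, every admissible tree respects the hierarchy. The class of the first edge has one element. ∎

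Property 4 gives the list of admissible trees, and a finite search then gives a common hierarchy. The true tree is on the list, so every module found is connected in the true graph.

The hypothesis cannot be dropped. If all deterministic mechanisms have densities on one locally compact group, such as the affine group, then every spanning tree is admissible.

## 4 Accuracy

We return to three real variables. Let $X$ have a fixed law with full support. Let $Y=f(X)$ and $Z=h(X)+U$, where $U$ is independent centred noise with a fixed law, possibly zero. Observing the distribution amounts to observing $(f,h)$.

Let $\mu$ be a prior on $\mathcal M$, so that the mechanisms need not be invertible. Two hypotheses have probability $1/2$ each.

- *Chain*, $X\to Y\to Z$: $f$ and $g$ are independent with law $\mu$, and $h=gf$.
- *Fork*, $Y\leftarrow X\to Z$: $f$ and $h$ are independent with law $\mu$.

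Since $f$ is surjective, at most one $g\in\mathcal M$ satisfies $h=gf$. By the Lusin–Souslin theorem, it is a Borel function on a Borel set of pairs; elsewhere we give $g$ a dummy value. The criterion answers "fork" if no such $g$ exists or if $I_n(f,g)-I_n(f,h)\to\infty$. Otherwise it answers "chain". The oracle computes the laws under both hypotheses.

### 4.1 The guarantee

**Theorem 8** *If $\mu$ has no Haar part, the criterion is almost surely correct under the chain, and correct with probability at least $1/2$ under the fork. Its accuracy is therefore at least $3/4$.*

*For every $\delta>0$, there is a prior on $\mathrm{Homeo}(\mathbb R)$ without a Haar part for which no rule, even one that knows the prior, has accuracy above $3/4+\delta$.*

**Proof of the first part** Under the chain, $I_n(f,g)$ is bounded and $I_n(f,h)$ is bounded below. So the answer is "chain".

Under the fork, $I_n(f,h)$ is bounded. The criterion errs exactly on the event $F_1$ that $g$ exists and is weakly independent of $f$. Let $F_2$ be the same event with $f$ and $h$ exchanged, so that $P(F_1)=P(F_2)$. It suffices to show that $F_1\cap F_2$ is null.

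On $F_1\cap F_2$ we have $h=gf$ and $f=g'h$. Surjectivity gives $g'=g^{-1}$, so $f$ and $h$ lie in the same orbit of $\mathrm{Homeo}(\mathbb R)$, which acts freely on $\mathcal M$ by left composition. For independent $f$ and $h$, this can have positive probability only within the countably many orbits of positive mass.

Condition on both lying in such an orbit, that of $a$ say, and write $f=f_0a$ and $h=h_0a$. The homeomorphisms $f_0$ and $h_0$ are independent and have no Haar part. On $F_1\cap F_2$, the product $g=h_0f_0^{-1}$ is weakly independent of each factor. By Theorem 5 this event is null. ∎

Haar parts can push the accuracy below $3/4$. For translations by a uniform amount in $[-1,1]$, the two laws of $(f,h)$ overlap in mass $3/4$, and the best accuracy is $5/8$.

### 4.2 Sharpness

Identify each interval $(k,k+1)$, $k\ge1$, with $\mathbb R$ by an increasing homeomorphism. Let $G_0\cong\mathbb R^{\mathbb N}$ be the closed group that acts on the $k$-th interval by a translation $t_k$ and fixes all other points. Fix $L\ge1$. Under the prior $\gamma_j$, let the $t_k$ be independent centred Gaussians with standard deviations $(2^kL)^j$.

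No $\gamma_j$ has a Haar part. Otherwise, after a translation within $G_0$, some $H^\circ\cap G_0$ would have positive Haar measure and positive mass under a translate of $\gamma_j$. By Steinhaus's theorem this subgroup would be open in $H^\circ$, hence equal to $H^\circ$. But a connected Lie subgroup of $\mathbb R^{\mathbb N}$ is a finite-dimensional subspace, and all its cosets are $\gamma_j$-null.

If $t$ has law $\gamma_i$ with $i<j$, then
$$E\sum_k t_k^2\,(2^kL)^{-2j}\le L^{-2}.$$
By the Cameron–Martin theorem [19], the shift of $\gamma_j$ by $t$ is almost surely equivalent to $\gamma_j$. By Pinsker's inequality, its expected distance from $\gamma_j$ in total variation norm is at most $1/L$.

**Proof of the second part of Theorem 8** Let $\mu$ be the average of $\gamma_1,\dots,\gamma_N$. Under each hypothesis, the law of $(f,h)$ is an average of $N^2$ components, indexed by the levels $(i,j)$ of the two mechanisms. For $i<j$, the corresponding components are within distance $1/L$. So the two laws overlap in mass at least
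$$\tfrac12\Big(1-\tfrac1N\Big)\Big(1-\tfrac1{2L}\Big).$$
The best accuracy is one minus half the overlap. Let $N$ and $L$ tend to infinity. ∎

These priors are infinite-dimensional, so a wide range of curve forms does not by itself make matches rare.

The same construction shows that Theorem 7 is optimal. Take any hierarchy and any true tree that respects it. Order the edges so that modules are formed before they are joined, and give the $i$-th edge the prior $\gamma_i$. Any edge joining the same two modules has the mechanism of the $i$-th edge, up to sign, shifted by a signed sum of earlier mechanisms. Given the earlier mechanisms, its law is equivalent to $\gamma_i$. Hence *every* tree that respects the hierarchy is almost surely admissible.

### 4.3 Finitely described mechanisms

Discrete priors consist of atoms, so Theorem 8 does not apply to them. For these priors there is a uniform analogue, which compares $K(g)$ and $K(h)$ directly as in [1].

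Let $\Gamma$ be a countable group of increasing homeomorphisms of $\mathbb R$, with a fixed binary name for each element. Let $\mu$ have finite support in $\Gamma$ and rational weights. In this subsection, $K$ is prefix complexity given the table of $\mu$. The criterion answers "fork" if $K(g)>K(h)+k$, and "chain" otherwise.

**Theorem 9** *For every $\varepsilon>0$ and every sufficiently large $k$, there is a $\delta>0$ with the following property. If $\mu$ gives mass at most $\delta$ to every coset of every nilpotent subgroup of $\Gamma$, then the accuracy is at least $3/4-\varepsilon$.*

We use the following consequence of the noncommutative Balog–Szemerédi–Gowers theorem [11] and the Breuillard–Green–Tao theorem [20]. For each $c>0$ there is a $c'>0$ such that, if a finite subset $A$ of a group contains at least $c|A|^3$ solutions of $h_1f_1^{-1}=h_2f_2^{-1}$, then at least $c'|A|$ elements of $A$ lie in one coset of a finite-by-nilpotent subgroup.

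**Proof** We have $K(x)\le-\log\mu(x)+c_0$, with $c_0$ independent of $\mu$. Under the chain, an error implies $2^{-K(gf)}/\mu(g)>2^{k-c_0}$. This ratio has mean at most 1 by Kraft's inequality. So the error probability is at most $\varepsilon$ for large $k$.

Suppose that the error probability under the fork exceeds $1/2+\varepsilon$. Put $q(x)=\frac12(2^{-K(x)}+2^{-K(x^{-1})})$, which is symmetric and has total mass at most 1. An error implies $q(g)\ge2^{-k-c_0-1}\mu(h)$. Exchanging $f$ and $h$ inverts $g$. So with probability above $2\varepsilon$,
$$q(g)\ge2^{-k-c_0-1}\max(\mu(f),\mu(h)).$$
The ratios $q(g)/\mu(f)$ and $q(g)/\mu(h)$ have mean at most 1. By Markov's inequality, both are at most $2/\varepsilon$ except with probability $\varepsilon$. Hence, on an event $F$ of probability at least $\varepsilon$, the numbers $q(g),\mu(f),\mu(h)$ are within a factor $L$ of each other. Here $L$ and the positive constants below depend only on $\varepsilon$, $k$ and $c_0$.

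Split $F$ according to the index $j$ with $2^{-j-1}<\mu(f)\le2^{-j}$. Let $A_j$ be the set of elements whose mass is within a factor $2L$ of $2^{-j}$. The indices with $\mu(A_j)<\varepsilon/2$ contribute at most $\varepsilon/2$ in total. Each element lies in $O(\log 2L)$ of the sets $A_j$, so there are only boundedly many other indices. One of them contributes at least some $c_1$.

For this index put $p=2^{-j}$, $A=A_j$ and $S=\{x:q(x)\ge p/(2L)\}$. Then $|A|,|S|\le2L/p$, and at least $c_1/(2Lp)^2$ pairs $(f,h)\in A^2$ satisfy $hf^{-1}\in S$. It follows that $|A|\ge c_2/p$. By the Cauchy–Schwarz inequality, $A$ contains at least $c_3|A|^3$ solutions of $h_1f_1^{-1}=h_2f_2^{-1}$.

Some coset of a finite-by-nilpotent subgroup therefore has mass at least $c_4$. This subgroup is nilpotent, because $\Gamma$ is torsion-free. Taking $\delta<c_4$ gives a contradiction, and averaging the two error bounds finishes the proof. ∎

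## 5 Conclusions

For independent invertible mechanisms, the complexity criterion discards exactly the candidate graphs that can soundly be discarded. Complexities cancel completely only on cosets of locally compact groups, which on the line means atoms or disguised fractional linear maps. Without such parts, a hierarchy of causal modules is identified almost surely, and the whole graph is identified exactly when no match occurs. With a common prior, the choice between two direct causes has the sharp guarantee $3/4$.

The results concern the exact distribution and an uncomputable complexity. They give no guarantee for finite samples or for the regression estimator of [1]. Deterministic variables with several parents are not covered.

## References

[1] J. Lemeire, S. Meganck, F. Cartella, T. Liu and A. Statnikov. Inferring the causal decomposition under the presence of deterministic relations. In *Proc. ESANN*, 2011.

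[2] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.

[3] A. Statnikov, N. Lytkin, J. Lemeire and C. Aliferis. Algorithms for discovery of multiple Markov boundaries. *Journal of Machine Learning Research*, 14, 2013.

[4] L. Li et al. On causal discovery in the presence of deterministic relations. In *Proc. NeurIPS*, 2024.

[5] D. Janzing and B. Schölkopf. Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory*, 56, 2010.

[6] J. Lemeire and D. Janzing. Replacing causal faithfulness with algorithmic independence of conditionals. *Minds and Machines*, 23, 2013.

[7] D. Janzing, R. Chaves and B. Schölkopf. Algorithmic independence of initial condition and dynamical law in thermodynamics and causal inference. *New Journal of Physics*, 18, 2016.

[8] P. Daniušis et al. Inferring deterministic causal relations. In *Proc. UAI*, 2010.

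[9] A. Dhir, S. Power and M. van der Wilk. Bivariate causal discovery using Bayesian model selection. In *Proc. ICML*, 2024.

[10] G. W. Mackey. Borel structure in groups and their duals. *Transactions of the AMS*, 85, 1957.

[11] T. Tao. Product set estimates for non-commutative groups. *Combinatorica*, 28, 2008.

[12] E. Hrushovski. Stable group theory and approximate subgroups. *Journal of the AMS*, 25, 2012.

[13] S. Machado. Good models, infinite approximate subgroups and approximate lattices. arXiv:2011.01829.

[14] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 1997.

[15] P. R. Halmos and L. J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20, 1949.

[16] D. Montgomery and L. Zippin. *Topological Transformation Groups*. Interscience, 1955.

[17] É. Ghys. Groups acting on the circle. *L'Enseignement Mathématique*, 47, 2001.

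[18] K. Bérczi and T. Schwarcz. Rainbow and monochromatic circuits and cuts in binary matroids. *Discrete Mathematics*, 345, 2022.

[19] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

[20] E. Breuillard, B. Green and T. Tao. The structure of approximate groups. *Publications Mathématiques de l'IHÉS*, 116, 2012.
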